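# Compact Coercivity in the FKKM Theorem: an Extension and a Countably Compact Counterexample

Claude

*Autonomous unpublished manuscript*

Fan's noncompact KKM theorem requires the coercing set to lie in a compact convex subset of the domain. We prove that, for a compact coercing set, it suffices to require this of its countable subsets. It even suffices that sequences in its convex hull cluster in the domain along every $F_\sigma$ filter. A symmetric zero-sum game shows that countable compactness of the domain is not enough. The least number of $F_\sigma$ filters needed in such a criterion is exactly the dominating number. We give applications to minimax inequalities and games, and an independence result for convex subsets of $\mathbb R^{\aleph_1}$.

*Keywords:* KKM theorem, coercivity, minimax inequalities, countable compactness, $F_\sigma$ filters, zero-sum games.

*Mathematics Subject Classification:* Primary 47H04, 49J35; Secondary 54D20, 03E17, 91A10.

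## 1. Introduction

We study how much compactness is needed to solve the following problem:

*given a convex set $X$ in a Hausdorff topological vector space, a set $Y\subset X$, a closed valued KKM multimap $F:Y\multimap X$, and a nonempty set $Y_o\subset Y$ such that $\bigcap_{y\in Y_o}F(y)$ is compact, find $x_o\in\bigcap_{y\in Y}F(y)$.*

We call $Y_o$ a *coercing set*. Fan [7] solved the problem when $Y_o$ lies in a compact convex subset of $X$. His theorem has many variants; see Tian [12] and the survey of Park [11]. For multimaps with convex values, Žitković [13] showed that one convexly compact value suffices. Benedetti and Martellotti [2, Theorem 2.8] state a version for two multimaps in which $Y_o$ is only assumed to be compact. That statement needs a further hypothesis. We show that the hypothesis can be considerably weaker than Fan's, and we give a limit to how weak it can be. There are three main results.

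**(A)** The problem is solvable if $Y_o$ is compact and each *countable* subset of $Y_o$ lies in a compact convex subset of $X$ (Corollary 2.10). More generally, it is solvable if $Y_o$ is compact and every sequence in $\operatorname{co}Y_o$ clusters in $X$ along every $F_\sigma$ filter (Theorem 2.9). The space need not be locally convex, and the values of $F$ need not be convex.

**(B)** There is a convex set $X\subset\mathbb R^{\mathfrak c}$ in which every sequence has a *subsequence* lying in a compact convex subset of $X$, and in which the problem can be unsolvable with $Y_o$ compact (Theorem 3.1). In particular, [2, Theorem 2.8] fails in a countably compact convex set.

**(C)** Suppose that clustering of all sequences of $X$ along the members of a fixed family of $F_\sigma$ filters always guarantees solvability for compact $Y_o$. The least possible size of such a family is the dominating number $\mathfrak d$ (Corollary 3.6).

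For metrizable $X$, the conditions in (A) reduce to Fan's. The gain therefore concerns nonmetrizable sets, such as sets of measures with the weak$^*$ topology (Example 2.11). The closest earlier phenomenon known to us is the example of Dobrowolski and Marciszewski [5] of a noncompact, nonmetrizable convex set with the fixed point property. A KKM multimap may impose uncountably many constraints with no regularity in $y$, and compactness of all separable closed convex subsets does not by itself give a common point (Remark 2.8). Our main tool is a uniformity property of the finite KKM theorem (Lemma 2.6).

Section 2 proves (A), and Section 3 proves (B) and (C). Section 4 transfers both sides to variational inclusions and to the Ky Fan inequality. In Section 5 we show that ZFC does not decide whether [2, Theorem 2.8] holds in all countably compact convex subsets of $\mathbb R^{\aleph_1}$. We also obtain mixed equilibria concentrated on separable sets for a class of discontinuous games.

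## 2. KKM-type theorems

Throughout, $X$ is a nonempty convex subset of a real Hausdorff topological vector space. Closures and neighborhoods are relative to $X$ unless otherwise stated, and $\mathbb N=\{1,2,\dots\}$.

**Definition 2.1.** Let $\emptyset\ne Y\subset X$. A multimap $F:Y\multimap X$ is a *KKM multimap* if $\operatorname{co}B\subset\bigcup_{y\in B}F(y)$ for each nonempty finite $B\subset Y$.

We write $F[B]=\bigcap_{y\in B}F(y)$. If $F$ is a closed valued KKM multimap, the finite KKM theorem (see [6]) gives

$$\operatorname{co}B\cap F[B]\neq\emptyset\quad\text{for each nonempty finite }B\subset Y. \tag{1}$$

The result to be extended is the following.

**Theorem 2.2** (Fan [7]). *Let $F:Y\multimap X$ be a closed valued KKM multimap. If $F[Y_o]$ is compact for a nonempty $Y_o\subset Y$ contained in a compact convex subset of $X$, then $F[Y]\neq\emptyset$.*

**Definition 2.3.** The set $X$ has the *compact FKKM property* if $\bigcap_{y\in Y}G(y)\ne\emptyset$ whenever $Y\subset X$ and $F,G:Y\multimap X$ satisfy:

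(i) $F(y)\subset G(y)$ for every $y\in Y$;

(ii) $G$ is closed valued;

(iii) $F$ is a KKM multimap;

(iv) $\bigcap_{y\in Y_o}\overline{F(y)}$ is compact for some nonempty compact $Y_o\subset Y$.

In these terms, [2, Theorem 2.8] asserts that every $X$ has the compact FKKM property.

A *filter* on a countably infinite set $I$ is always proper and contains the cofinite sets. It is an $F_\sigma$ *filter* if it is a countable union of compact subsets of the Cantor space $2^I$. A set is *$\mathcal G$-positive* if it meets every member of the filter $\mathcal G$.

**Definition 2.4.** A point is a *$\mathcal G$-cluster point* of $(x_i)_{i\in I}$ if it belongs to the closure of $\{x_i:i\in T\}$ for every $T\in\mathcal G$. A set $C\subset X$ is *relatively $\mathcal G$-compact in $X$* if every family $(x_i)_{i\in I}$ in $C$ has a $\mathcal G$-cluster point in $X$. It is *relatively $F_\sigma$-compact in $X$* if this holds for every $F_\sigma$ filter. When $C=X$ we omit "relatively".

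The cofinite filter gives countable compactness, and ultrafilters give Bernstein's notion [3]. For related Bolzano–Weierstrass properties see [10]. A compact set is $\mathcal G$-compact for every $\mathcal G$.

We always write an $F_\sigma$ filter as an increasing union $\mathcal G=\bigcup_k\mathcal G_k$ of nonempty compact sets. The next facts are standard.

**Lemma 2.5.**

(a) *If a $\sigma$-compact family in $2^I$ has all its finite intersections infinite, then it generates, with the cofinite sets, an $F_\sigma$ filter.*

(b) *Let $\mathcal G$ be an $F_\sigma$ filter on $\mathbb N$. For all $k,t$ there is $r(k,t)\in\mathbb N$ such that any $t$ members of $\mathcal G_k$ have a common element not exceeding $r(k,t)$. Moreover, every $\mathcal G$-positive set has a finite subset meeting all members of $\mathcal G_k$.*

*Proof.* (a) Write the family, with the cofinite sets added, as an increasing union of compact sets $\mathcal T_m$. The filter is the union of the images of $(\mathcal T_m)^m\times2^I$ under the continuous maps $(T_1,\dots,T_m,S)\mapsto S\cup\bigcap_iT_i$.

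(b) The sets $\{T:n\in T\}$ are open. Use the compactness of $(\mathcal G_k)^t$ and of $\mathcal G_k$. □

The following lemma says that any $n$ constraints can be satisfied by a convex combination of a special form. Almost all of its weight lies on a finite set that depends only on $n$, together with a number of further points that is bounded independently of $n$. For a finitely supported probability $\lambda$, put $\operatorname{bar}\lambda=\sum_y\lambda(y)y$.

**Lemma 2.6.** *Let $\emptyset\neq K\subset X$ and let $F:K\multimap X$ be a closed valued KKM multimap. There are positive integers $k_1,k_2,\dots$ and nonempty finite sets $A_1,A_2,\dots\subset K$ with the following property. Whenever $B\subset K$ and $1\le|B|\le n$, there are a finitely supported probability $\lambda$ on $K$ and sets $Z_1,\dots,Z_n\subset K$ such that $\operatorname{bar}\lambda\in F[B]$ and*

$$|Z_j|\le k_j,\qquad\lambda(A_n\cup Z_1\cup\dots\cup Z_j)\ge1-2^{-j}\qquad(1\le j\le n).$$

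*Proof.* All sets in this proof are finite subsets of $K$. Let $\mathbf k=(k_1,\dots,k_J)$ be a possibly empty tuple of nonnegative integers. Say that $A$ *$\mathbf k$-answers* a nonempty set $B$ if there are sets $Z_1,\dots,Z_J$ and a probability $\lambda$ supported in $A\cup B\cup Z_1\cup\dots\cup Z_J$ such that $\operatorname{bar}\lambda\in F[B]$ and

$$|Z_j|\le k_j,\qquad\lambda(A\cup Z_1\cup\dots\cup Z_j)\ge1-2^{-j}\qquad(1\le j\le J).$$

Call $\mathbf k$ *good* if, for every $n$, a single set $A$ $\mathbf k$-answers all $B$ with $1\le|B|\le n$. By (1), the empty tuple is good.

We claim that every good tuple $\mathbf k$ has a good extension $(\mathbf k,k)$. Suppose not. Then for each $k\ge0$ there is $n(k)$ such that every $A$ fails to $(\mathbf k,k)$-answer some $B$ with $1\le|B|\le n(k)$. Put $N=2^{J+1}$ and define, backwards,

$$q_N=0,\qquad q_{i-1}=q_i+n(q_i)\qquad(i=N,\dots,1).$$

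Choose $A$ which $\mathbf k$-answers all nonempty sets of size at most $q_0$. Now choose $B_1,\dots,B_N$ in this order, so that $1\le|B_i|\le n(q_i)$ and

$$A^{(i)}:=A\cup B_1\cup\dots\cup B_{i-1}\quad\text{does not }(\mathbf k,q_i)\text{-answer }B_i. \tag{2}$$

The set $B=\bigcup_iB_i$ has at most $q_0$ elements. Let $\lambda,Z_1,\dots,Z_J$ witness that $A$ $\mathbf k$-answers $B$.

The $N$ sets $B_i\setminus A^{(i)}$ are disjoint, so one of them has $\lambda$-measure at most $2^{-J-1}$. For this $i$, put $Z_{J+1}=\bigcup_{h>i}B_h$. Then $|Z_{J+1}|\le q_i$, and $\lambda$ is supported in $A^{(i)}\cup B_i\cup Z_1\cup\dots\cup Z_{J+1}$. Hence

$$\lambda(A^{(i)}\cup Z_1\cup\dots\cup Z_{J+1})\ge1-2^{-J-1}.$$

The inequalities for $j\le J$ persist because $A^{(i)}\supset A$. Also $\operatorname{bar}\lambda\in F[B]\subset F[B_i]$. This contradicts (2) and proves the claim.

Thus there is an infinite sequence $(k_j)$ whose initial segments are all good. Let $A_n$ be a set that $(k_1,\dots,k_n)$-answers all nonempty sets of size at most $n$. Finally, enlarge $k_j$ and $A_n$ if they are zero or empty. □

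**Theorem 2.7.** *Let $K\subset X$ be nonempty and compact, and let $\operatorname{co}K$ be relatively $F_\sigma$-compact in $X$. For every closed valued KKM multimap $F:K\multimap X$ there is a countable $D\subset K$ such that*

$$\overline{\operatorname{co}}\,D\cap\bigcap_{y\in K}F(y)\neq\emptyset.$$

*Proof.* First, $\operatorname{co}K$ is bounded. Otherwise there are a neighborhood $V$ of $0$ in the vector space and points $v_n\in\operatorname{co}K\setminus nV$. Take a cluster point $v$ of $(v_n)$ and a balanced neighborhood $W$ of $0$ with $W+W\subset V$. For infinitely many $n$ we get $v_n\in v+W\subset nV$, a contradiction.

*Step 1: decomposition.* Fix $a_o\in K$ and take $k_j,A_n$ from Lemma 2.6. Let $K_j$ be the compact set of all convex combinations of at most $k_j$ points of $K$.

For each pair $(n,B)$ with $1\le|B|\le n$, fix $\lambda,Z_1,\dots,Z_n$ as in the lemma. Shrinking the $Z_j$, we may assume that $A_n,Z_1,\dots,Z_n$ are disjoint. Put $Z_j=\emptyset$ for $j>n$. For $a\in A_n$, round $\lambda(a)$ down to a multiple $\lambda'(a)$ of $1/(n|A_n|)$. This loses mass at most $1/n$. Define $t_0,u$ and $t_j,z_j$ $(j\ge1)$ by

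$$t_0=\sum_{a\in A_n}\lambda'(a),\quad t_0u=\sum_{a\in A_n}\lambda'(a)a,\quad t_j=\lambda(Z_j),\quad t_jz_j=\sum_{y\in Z_j}\lambda(y)y.$$

A point whose coefficient is zero is taken to be $a_o$. Then $z_j\in K_j$. For fixed $n$, the points $u=u(n,B)$ range over a *finite* set $U_n\subset\operatorname{co}K$.

For $1\le m\le n$, the point $x=\operatorname{bar}\lambda\in F[B]$ has the form

$$x=t_0u+\sum_{j=1}^mt_jz_j+\rho_mw_m,\qquad w_m\in\operatorname{co}K,\qquad 0\le\rho_m=1-\sum_{j=0}^mt_j\le2^{-m}+\frac1n. \tag{3}$$

*Step 2: the filter.* Let $I=\bigcup_n\{n\}\times U_n$. For nonempty finite $B\subset K$, put

$$T_B=\{(n,u(n,B')):B\subset B'\subset K,\ |B'|\le n\}.$$

Let $\mathcal T_m$ be the closure in $2^I$ of $\{T_B:1\le|B|\le m\}$. If $|B_1|,\dots,|B_d|\le m$ and $n\ge dm$, then $(n,u(n,\bigcup_iB_i))$ belongs to every $T_{B_i}$.

On the finite set $\{n\}\times U_n$, each member of $\mathcal T_m$ agrees with some $T_B$ with $|B|\le m$. Therefore any $d$ members of $\mathcal T_m$ meet inside $\{n\}\times U_n$ for every $n\ge dm$. By Lemma 2.5(a), $\bigcup_m\mathcal T_m$ generates an $F_\sigma$ filter. By hypothesis, the family $(n,u)\mapsto u$ has a cluster point $\bar u\in X$ along this filter.

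Hence, given a neighborhood $V$ of $\bar u$, a nonempty finite $B\subset K$ and $m\in\mathbb N$, there is a pair $(n,B')$ with $n\ge m$, $B'\supset B$ and $u(n,B')\in V$. This gives a net of pairs along which $n\to\infty$ and $u\to\bar u$. For every $y\in K$, the corresponding points $x$ lie eventually in $F(y)$. By Tychonoff's theorem we may pass to a subnet along which $t_j\to\bar t_j$ for all $j\ge0$ and $z_j\to\bar z_j\in K_j$ for all $j\geq1$.

*Step 3: the limit.* By (3), $\bar\rho_m:=1-\sum_{j=0}^m\bar t_j$ lies in $[0,2^{-m}]$. Choose $s_m\in\operatorname{co}K$ with

$$(1-\bar t_0)s_m=\sum_{j=1}^m\bar t_j\bar z_j+\bar\rho_ma_o.$$

Let $s\in X$ be a cluster point of $(s_m)$, and put $\bar x=\bar t_0\bar u+(1-\bar t_0)s\in X$. For $m\le n$,

$$x-\bar x=\Big[t_0u-\bar t_0\bar u+\sum_{j=1}^m(t_jz_j-\bar t_j\bar z_j)\Big]+\rho_mw_m-\bar\rho_ma_o+(1-\bar t_0)(s_m-s).$$

Let $W$ be a balanced neighborhood of $0$ in the vector space. Fix $m$ with $2^{1-m}\operatorname{co}K\subset W$ and $s_m-s\in W$. Eventually along the net, each of the four terms above lies in $W$. So $x\to\bar x$, and $\bar x\in F(y)$ for all $y\in K$.

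Finally, $\bar u$ and $s$ lie in the closure of a countable subset of $\operatorname{co}K$. Thus $\bar x\in\overline{\operatorname{co}}\,D$ for some countable $D\subset K$. □

**Remark 2.8.** The compactness of $K$ cannot be dropped. Let $X$ consist of the countably supported elements of $[0,1]^{\omega_1}$. Every countable subset of $X$ lies in a compact convex subset of $X$. Let $y_\alpha$ be the indicator of $[0,\alpha]$, and put $F(y_\alpha)=\{x\in X:x(\alpha)=1\}$. A finite convex combination of the $y_\alpha$ belongs to the value with the least index, so $F$ is KKM. Its values have no common point.

**Theorem 2.9.** *Let $F,G:Y\multimap X$ and $Y_o$ satisfy* (i)–(iv) *of Definition 2.3. If $\operatorname{co}Y_o$ is relatively $F_\sigma$-compact in $X$, then $\bigcap_{y\in Y}G(y)\neq\emptyset$. In particular, every $F_\sigma$-compact convex set has the compact FKKM property.*

*Proof.* Let $B\subset Y$ be nonempty and finite. We first show that $\operatorname{co}(Y_o\cup B)$ is relatively $F_\sigma$-compact.

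Write a sequence in this set as $v_n=\theta_nu_n+(1-\theta_n)b_n$, with $\theta_n\in[0,1]$, $u_n\in\operatorname{co}Y_o$ and $b_n\in\operatorname{co}B$. Let $\mathcal G$ be an $F_\sigma$ filter. The sequence $(\theta_n,b_n)$ has a $\mathcal G$-cluster point $(\theta,b)$ in the compact metrizable space $[0,1]\times\operatorname{co}B$. Let $(V_i)$ be a decreasing neighborhood base at this point.

By Lemma 2.5(a), $\mathcal G$ and the sets $\{n:(\theta_n,b_n)\in V_i\}$ generate an $F_\sigma$ filter. If $u\in X$ is a cluster point of $(u_n)$ along it, then $\theta u+(1-\theta)b\in X$ is a $\mathcal G$-cluster point of $(v_n)$.

Now apply Theorem 2.7 to $y\mapsto\overline{F(y)}$ on $K=Y_o\cup B$. It follows that the traces of the sets $\overline{F(y)}$, $y\in Y$, on the compact set in (iv) have the finite intersection property. A common point of them belongs to every $G(y)$. □

A sequence in $\operatorname{co}Y_o$ involves only countably many points of $Y_o$. This gives the following.

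**Corollary 2.10.** *Let $F,G,Y_o$ satisfy* (i)–(iv). *If each countable subset of $Y_o$ lies in a compact convex subset of $X$, then $\bigcap_{y\in Y}G(y)\ne\emptyset$.*

Theorem 2.2 is a special case: add the compact convex set to $Y$, give the new points the value $X$, and use that set as the coercing set. The next example shows that Theorem 2.9 applies where neither Theorem 2.2 nor Corollary 2.10 does.

For an algebra of sets $\mathcal A$, let $P(\mathcal A)\subset\mathbb R^{\mathcal A}$ be the compact convex set of finitely additive probabilities on $\mathcal A$.

**Example 2.11.** Fix $\mu\in P(2^{\mathbb N})$ giving mass $1/q$ to each residue class modulo $q$, for every $q$. Let

$$X=\{\nu\in P(2^{\mathbb N}):\text{for every }\varepsilon>0\text{ some }A\text{ has }\mu(A)\le\varepsilon,\ \nu(A)\ge1-\varepsilon\}.$$

This convex set contains the compact set $Y_o$ of all $\{0,1\}$-valued probabilities. The convex hull of the countably many Dirac measures is dense in $P(2^{\mathbb N})$, and $\mu\notin X$. So no compact convex subset of $X$ contains all the Dirac measures. Nevertheless $X$ is $F_\sigma$-compact, and hence has the compact FKKM property.

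The proof is a gliding hump argument. Let $(\nu_n)$ be a sequence in $X$, let $\mathcal G$ be an $F_\sigma$ filter, and let $\varepsilon>0$. We claim that there is $A\subset\mathbb N$ such that

$$\mu(A)\le2\varepsilon\quad\text{and}\quad\{n:\nu_n(A)\ge1-4\varepsilon\}\text{ is }\mathcal G\text{-positive}. \tag{4}$$

Let $\eta\in P(2^{\mathbb N})$ be a $\mathcal G$-cluster point of $(\nu_n)$, and put $J_1=\mathbb N$. Given $J_1\supset\dots\supset J_i$, Lemma 2.5(b) provides a finite set $Q_i$ meeting all members of $\mathcal G_i$, with

$$|\nu_n(J_j)-\eta(J_j)|\le\varepsilon\qquad(n\in Q_i,\ j\le i).$$

Since $Q_i$ is finite and $\nu_n\in X$, there is $J_{i+1}\subset J_i$ such that $\mu(J_i\setminus J_{i+1})\le\varepsilon2^{-i}$ and $\nu_n(J_{i+1})\le\varepsilon$ for $n\in Q_i$.

Split $\mathbb N$ into more than $1/\varepsilon$ infinite sets. For one of them, say $L$, the set $R=\bigcup_{i\in L}(J_i\setminus J_{i+1})$ has $\mu(R)\le\varepsilon$. Choose $j$ with $\eta(J_j)\le\inf_i\eta(J_i)+\varepsilon$, and let $A=R\cup(\mathbb N\setminus J_j)$. Then $\mu(A)\le2\varepsilon$. For $i\in L$, $i\ge j$ and $n\in Q_i$,

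$$\nu_n(\mathbb N\setminus A)\le\nu_n(J_j\setminus J_i)+\nu_n(J_{i+1})\le4\varepsilon.$$

The union of these sets $Q_i$ is $\mathcal G$-positive, which proves (4).

Apply (4) successively with $\varepsilon=1/m$, each time adjoining the positive set to the filter. The filter remains $F_\sigma$ by Lemma 2.5(a). Let $A_m$ be the sets obtained, and let $\nu\in P(2^{\mathbb N})$ be a cluster point of $(\nu_n)$ along the union of the filters. Then $\mu(A_m)\le2/m$ and $\nu(A_m)\ge1-4/m$. So $\nu\in X$, as required.

## 3. A countably compact counterexample

The *dominating number* $\mathfrak d$ is the least number of compact sets that cover $\mathbb N^{\mathbb N}$. Equivalently, it is the least size of a family in $\mathbb N^{\mathbb N}$ such that every sequence is pointwise dominated by a member of the family. One has $\aleph_1\le\mathfrak d\le\mathfrak c$ (see [4]). The next theorem therefore covers every countable family of $F_\sigma$ filters.

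**Theorem 3.1.** *Let $\mathfrak F$ be a family of fewer than $\mathfrak d$ many $F_\sigma$ filters on $\mathbb N$, including the cofinite filter. There are a convex set $X\subset\mathbb R^{\mathfrak c}$, a nonempty compact set $K\subset X$, and a KKM multimap $F:K\multimap X$ with closed convex values such that:*

(a) *for every sequence $(x_n)$ in $X$ and every $\mathcal G\in\mathfrak F$, there is a $\mathcal G$-positive set $Q$ such that $\{x_n:n\in Q\}$ lies in a compact convex subset of $X$;*

(b) $\bigcap_{y\in K}F(y)=\emptyset$.

*Thus $X$ is countably compact and $\mathcal G$-compact for every $\mathcal G\in\mathfrak F$, but lacks the compact FKKM property.*

The construction uses a symmetric game of hide and seek. Fix a nondecreasing sequence $\ell=(\ell_k)$ of positive integers, to be chosen later, and put

$$M_k=\{1,\dots,2^{k+3}k^2\ell_k\}.$$

A *strategy* $p$ specifies, at each level $k\in\mathbb N$, a hiding set $H_k(p)\subset M_k$ and a search set $S_k(p)\subset M_k$, with

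$$|H_k(p)|\le k\ell_k,\qquad|S_k(p)|\le k^2\ell_k.$$

The set $\Omega$ of strategies is a countable product of finite sets. Its Borel $\sigma$-algebra $\mathcal B$ has cardinality $\mathfrak c$.

Say that $q$ *finds* $p$ at level $k$ if $H_k(p)\subset S_k(q)$. Let $W_m(q)$ be the open set of all $p$ such that, for some $k\ge m$, $q$ finds $p$ at level $k$ while $p$ finds $q$ at none of the levels $m,\dots,k$. The relations $p\in W_1(q)$ and $q\in W_1(p)$ exclude each other. So we can define a skew-symmetric Borel loss function by

$$f(p,q)=\begin{cases}1&p\in W_1(q),\\-1&q\in W_1(p),\\0&\text{otherwise.}\end{cases}$$

Write $q\le^*q'$ if $H_k(q)\subset H_k(q')$ and $S_k(q)\subset S_k(q')$ for all large $k$. Directly from the definition,

$$q\le^*q'\quad\Longrightarrow\quad W_m(q)\subset W_m(q')\text{ for all large }m. \tag{5}$$

Let $\nu\in P(\mathcal B)$. Since $\sum_{b\in M_k}\nu\{p:b\in S_k(p)\}\le k^2\ell_k$, we can choose $b_k(\nu)\in M_k$ with

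$$\nu\{p:b_k(\nu)\in S_k(p)\}\le2^{-k-3}.$$

Let $m\le m'$. A strategy in $W_{m'}(q)\setminus W_m(q)$ finds $q$ at some level $k$ with $m\le k<m'$. Consequently,

$$b_k(\nu)\in H_k(q)\text{ for }m\le k<m'\quad\Longrightarrow\quad\nu(W_m(q))\ge\nu(W_{m'}(q))-2^{-m-2}. \tag{6}$$

Call $q$ *thin* if $|H_k(q)|/(k\ell_k)\to0$ and $|S_k(q)|/(k^2\ell_k)\to0$. A *witness* for $\nu$ is a thin $q$ such that $\nu(W_m(q))\to1$ as $m\to\infty$. Define

$$X=\{\nu\in P(\mathcal B):\nu\text{ has a witness}\},\qquad K=\{\nu\in P(\mathcal B):\nu\text{ is }\{0,1\}\text{-valued}\}.$$

The set $K$ is compact and contains the Dirac measures $\delta_q$.

**Lemma 3.2.** *Any countably many elements of $X$ have a common witness. The set $X$ is convex and contains $K$.*

*Proof.* We use the usual diagonal argument for slaloms (cf. [4]). Let $q^1,q^2,\dots$ be thin. Choose $m_1<m_2<\dots$ so that, at all levels $k\ge m_i$, the levelwise union of $q^1,\dots,q^i$ has both ratios in the definition of thinness at most $1/i$. Let $q$ equal this union for $m_i\le k<m_{i+1}$, and let it equal $q^1$ below $m_1$. Then $q$ is thin and $q^i\le^*q$ for all $i$. By (5), this proves the first assertion, and convexity follows.

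Let $\nu\in K$. For each $k$ there is a pair $(H'_k,S'_k)$ such that

$$\nu\{p:H_k(p)=H_k',\ S_k(p)=S_k'\}=1.$$

Let $H_k(q)$ be a singleton in $M_k\setminus S_k'$, and let $S_k(q)=H_k'$. Then $q$ is thin and $\nu(W_m(q))=1$ for every $m$. □

Define $F:K\multimap X$ by

$$F(\delta_q)=\Big\{\nu\in X:\int f(p,q)\,d\nu(p)\le0\Big\},$$

and by $F(y)=X$ if $y\in K$ is not a Dirac measure.

**Lemma 3.3.** *The multimap $F$ is KKM and has closed convex values. For each $\nu\in X$ there is $q\in\Omega$ with $\int f(p,q)\,d\nu(p)\ge\frac12$.*

*Proof.* The integral is a difference of two coordinates of $\nu$, so the values are closed and convex. The KKM condition needs checking only for finite sets of Dirac measures. If $\nu=\sum_it_i\delta_{q_i}$ is a convex combination, skew-symmetry gives

$$\sum_jt_j\int f(p,q_j)\,d\nu(p)=\sum_{i,j}t_it_jf(q_i,q_j)=0.$$

Hence $\nu\in F(\delta_{q_j})$ for some $j$.

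Now let $q$ be a witness for $\nu\in X$, and choose $m'$ with $\nu(W_{m'}(q))\ge7/8$. Replace $H_k(q)$ by $\{b_k(\nu)\}$ for $k<m'$. This does not change $W_{m'}(q)$. By (6), the modified strategy satisfies $\nu(W_1(q))\ge3/4$. So the integral is at least $3/4-1/4=1/2$. □

Put $\tau_k(\ell)=\prod_{j<k}|M_j|$. This number depends only on $\ell_1,\dots,\ell_{k-1}$.

**Lemma 3.4.** *Let $\mathcal G$ be an $F_\sigma$ filter on $\mathbb N$, with $r$ as in Lemma 2.5(b). Assume that*

$$\ell_k\ge r(k,\tau_k(\ell))\quad\text{for infinitely many }k. \tag{7}$$

*Then for every sequence $(\nu_n)$ in $X$ there is a $\mathcal G$-positive set $Q$ such that $\{\nu_n:n\in Q\}$ lies in a compact convex subset of $X$.*

*Proof.* Let $k$ satisfy the inequality in (7). Partition the indices $n\le\ell_k$ according to the value of $(b_1(\nu_n),\dots,b_{k-1}(\nu_n))$. There are at most $\tau_k(\ell)$ classes. One of them, say $Q_k$, meets every member of $\mathcal G_k$. Otherwise we could choose for each class a member of $\mathcal G_k$ missing it, and these members would have no common element $n\le\ell_k$.

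By the compactness of $\prod_kM_k$, there are $\beta\in\prod_kM_k$ and such levels $k_1<k_2<\dots$, with $k_i\ge i^2$, for which

$$b_k(\nu_n)=\beta_k\quad\text{whenever }n\in Q_{k_{i+1}}\text{ and }k<k_i.$$

The set $Q=\bigcup_iQ_{k_i}$ is $\mathcal G$-positive.

We estimate the size of $C_k=\{b_k(\nu_n):n\in Q\}$ for $k_i\le k<k_{i+1}$. The first $i$ classes contribute at most $i\ell_k$ elements. The class $Q_{k_{i+1}}$ contributes one element, and all later classes contribute only $\beta_k$. Thus

$$|C_k|\le\sqrt k\,\ell_k+2=o(k\ell_k).$$

Take a common witness for all the $\nu_n$. For a sufficiently large $m_o$, add $C_k$ to its hiding set at every level $k\ge m_o$. The result is a thin strategy $q$, which by (5) is still a witness for every $\nu_n$. Letting $m'\to\infty$ in (6), we see that every $\nu_n$ with $n\in Q$ belongs to

$$\{\nu\in P(\mathcal B):\nu(W_m(q))\ge1-2^{-m-2}\text{ for all }m\ge m_o\}.$$

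This set is compact and convex. It lies in $X$, since $q$ is a witness for each of its elements. □

*Proof of Theorem 3.1.* The space $\Lambda$ of nondecreasing sequences of positive integers is homeomorphic to $\mathbb N^{\mathbb N}$. Fix $\mathcal G\in\mathfrak F$, an index $k_o$, and values $\ell_1,\dots,\ell_{k_o}$. Consider the sequences in $\Lambda$ which begin with these values and satisfy $\ell_k<r(k,\tau_k(\ell))$ for all $k>k_o$. They are the infinite branches of a finitely branching tree, so they form a compact set.

Hence the sequences violating (7) for some $\mathcal G\in\mathfrak F$ are covered by fewer than $\mathfrak d$ compact sets. Choose $\ell\in\Lambda$ outside their union. Lemmas 3.2–3.4 then give (a) and (b).

If $Q$ is as in (a), the sequence has a cluster point in the compact subset along the filter generated by $\mathcal G$ and $Q$. So $X$ is $\mathcal G$-compact. By (b), the choice $Y=Y_o=K$ and $G=F$ violates the compact FKKM property. □

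**Remark 3.5.** The compact intersection in (iv) can be made nonempty. The set $X\times[0,1]$ still satisfies (a). Identify $X$ with $X\times\{0\}$, and add a fixed point $e\in X\times\{1\}$ to every $F(y)$, $y\in K$. Choose $y^*\in X\setminus K$ and put $F(y^*)=X$. Then $F$ is a closed valued KKM multimap, $F[K]=\{e\}$, and $F[K\cup\{y^*\}]=\emptyset$.

The bound on the number of filters in Theorem 3.1 is exact.

**Corollary 3.6.** *Call a family $\mathfrak F$ of $F_\sigma$ filters sufficient if every convex set that is $\mathcal G$-compact for all $\mathcal G\in\mathfrak F$ has the compact FKKM property. The least cardinality of a sufficient family is $\mathfrak d$.*

*Proof.* Theorem 3.1 gives the lower bound. For the upper bound we combine Theorem 2.9 with a Katětov reduction of a standard kind.

Let $g$ range over a pointwise dominating family of size $\mathfrak d$. Let $I_g$ consist of the pairs $(k,s)$, where $s$ is a family of at most $k$ subsets of $\{1,\dots,g(k)\}$. For $T\subset\mathbb N$, put

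$$T^*=\{(k,s)\in I_g:T\cap\{1,\dots,g(k)\}\in s\}.$$

The map $T\mapsto T^*$ is continuous, and finite intersections of its values are infinite. So these values generate an $F_\sigma$ filter $\mathcal S_g$.

Let $\mathcal G$ be any $F_\sigma$ filter on $\mathbb N$. Choose $g$ with $g(k)\ge r(k,k)$ for all $k$. For $(k,s)\in I_g$, choose $h(k,s)\le g(k)$ lying in every member of $s$ that is the trace of a member of $\mathcal G_k$.

If $T\in\mathcal G_{k_o}$, then $h(k,s)\in T$ for all $(k,s)\in T^*$ with $k\ge k_o$. Hence $h^{-1}(T)\in\mathcal S_g$. It follows that an $\mathcal S_g$-cluster point of $(x_{h(i)})_{i\in I_g}$ is a $\mathcal G$-cluster point of $(x_n)$. A convex set that is $\mathcal S_g$-compact for all $g$ is therefore $F_\sigma$-compact, and Theorem 2.9 applies. □

This is sharpness among criteria given by families of $F_\sigma$ filters. We do not claim that the hypothesis of Theorem 2.7 is necessary for each individual pair $(X,K)$.

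## 4. Variational inclusions and minimax relations

Remarks 3.3 and 5.7 of [2] propose coercivity conditions in which the test points range over a relatively compact set. We give versions that hold under an additional hypothesis, following the reduction used in [2, Theorem 3.1].

**Theorem 4.1.** *Let $M$ be a subset of a set $Z$, and let $\Phi,\Psi:X\times X\multimap Z$ satisfy:*

(1) *$\Phi(x,y)\subset\Psi(x,y)$ for all $x,y\in X$;*

(2) *$\{x:\Phi(x,y)\subset M\}$ is closed for every $y\in X$;*

(3) *for every nonempty finite $B\subset X$ and every $x\in\operatorname{co}B$, some $y\in B$ has $\Psi(x,y)\subset M$;*

(4) *there are compact sets $A,Y_o\subset X$, $Y_o\ne\emptyset$, such that for each $x\in X\setminus A$ some $y\in Y_o$ has $\Psi(z,y)\not\subset M$ for all $z$ near $x$;*

(5) *$\operatorname{co}Y_o$ is relatively $F_\sigma$-compact in $X$.*

*Then there is $x_o\in X$ with $\Phi(x_o,y)\subset M$ for every $y\in X$.*

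*Proof.* Put $F(y)=\{x:\Psi(x,y)\subset M\}$ and $G(y)=\{x:\Phi(x,y)\subset M\}$. The first three hypotheses give (i)–(iii). By the fourth, $\bigcap_{y\in Y_o}\overline{F(y)}$ is a closed subset of $A$. Apply Theorem 2.9. □

Taking $\Phi=\Psi=\{\phi\}$ and $M=(-\infty,0]$, we get the following Ky Fan inequality.

**Corollary 4.2.** *Let $\phi:X\times X\to\mathbb R$ be lower semicontinuous in the first variable and quasi-concave in the second, with $\phi(x,x)\le0$ for all $x$. Let $A,Y_o\subset X$ be nonempty and compact, with $\sup_{y\in Y_o}\phi(x,y)>0$ for every $x\in X\setminus A$. If $\operatorname{co}Y_o$ is relatively $F_\sigma$-compact in $X$, then some $x_o\in X$ satisfies $\phi(x_o,y)\le0$ for all $y\in X$.*

**Example 4.3.** The last hypothesis cannot be replaced by countable compactness of $X$. Take $X,K,f$ from Section 3. If $\eta=\sum_it_i\delta_{q_i}$ is a finite convex combination of Dirac measures, put

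$$\phi(\nu,\eta)=\sum_it_i\int f(p,q_i)\,d\nu(p).$$

For all other $\eta\in X$, put $\phi(\nu,\eta)=-1$.

The function $\phi$ takes values in $[-1,1]$ and is continuous in $\nu$. For $c>-1$, the set $\{\eta:\phi(\nu,\eta)\ge c\}$ is a convex set of finitely supported measures. For $c\le-1$ it is $X$. So $\phi$ is quasi-concave in $\eta$. By skew-symmetry and Lemma 3.3,

$$\sup_{\nu\in X}\phi(\nu,\nu)=0,\qquad\inf_{\nu\in X}\sup_{\eta\in K}\phi(\nu,\eta)\ge\frac12.$$

Thus coercivity holds with $A=Y_o=K$, while the minimax inequality fails by a fixed gap.

## 5. Applications

### 5.1. Countably compact convex sets of small weight

Consider families of subsets of $\mathbb N$ whose finite intersections are infinite. The cardinal $\mathfrak p$ is the least size of such a family for which no infinite set is contained, up to finitely many elements, in every member. Martin's Axiom implies $\mathfrak p=\mathfrak c$ (see [4]).

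**Theorem 5.1.** *Let $\kappa$ be an infinite cardinal. The statement*

> *every nonempty countably compact convex subset of $\mathbb R^\kappa$ has the compact FKKM property*

*is true if $\kappa<\mathfrak p$ and false if $\kappa\ge\mathfrak c$. For $\kappa=\aleph_1$ it is independent of ZFC, provided ZFC is consistent.*

*Proof.* The case $\kappa\ge\mathfrak c$ follows from Theorem 3.1.

Let $\kappa<\mathfrak p$, let $X\subset\mathbb R^\kappa$ be convex and countably compact, and let $D\subset X$ be nonempty and countable. Each coordinate is bounded on $X$, so the closure $L$ of $\operatorname{co}D$ in $\mathbb R^\kappa$ is compact. List the rational convex combinations of $D$ as $(v_n)$, repeating each infinitely often.

Given $x\in L$, let $V$ range over a neighborhood base at $x$ in $\mathbb R^\kappa$ of size at most $\kappa$. The sets $\{n:v_n\in V\}$ have infinite finite intersections. Since $\kappa<\mathfrak p$, a subsequence of $(v_n)$ converges to $x$. Countable compactness then gives $x\in X$. Hence $L\subset X$, and Corollary 2.10 applies.

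For $\kappa=\aleph_1$, the statement thus fails under the continuum hypothesis. It holds under Martin's Axiom together with $\mathfrak c>\aleph_1$. □

### 5.2. Non-cooperative equilibria concentrated on separable sets

Theorem 2.7 gives information even for compact $X$, since it locates a solution in the closed convex hull of a countable set.

Consider $n$ players with nonempty compact Hausdorff strategy spaces $E^i$ and bounded Borel loss functions $f^i:\prod_jE^j\to\mathbb R$. Mixed strategies are Radon probabilities. The loss $f^i(\sigma)$ of a mixed profile is the integral of $f^i$ against the Radon product. We write $\widehat\sigma^i$ for the strategies of the opponents of player $i$.

**Theorem 5.2.** *Assume that $\sum_if^i$ is lower semicontinuous, and that $f^i(y^i,\cdot)$ is upper semicontinuous for every $i$ and every $y^i\in E^i$. Then there is a mixed equilibrium $\sigma$ such that each $\sigma^i$ is concentrated on the closure of a countable subset of $E^i$.*

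The existence of an equilibrium under such assumptions is known (cf. [1]). The point here is the last assertion.

*Proof.* Let $X$ be the set of mixed profiles, which is compact and convex in the product of the weak$^*$ topologies. Let $K$ be the compact set of pure profiles. For $y\in K$, put

$$F(y)=\Big\{\sigma\in X:\sum_if^i(\sigma)\le\sum_if^i(y^i,\widehat\sigma^i)\Big\}.$$

The Radon product depends continuously on its factors. So the left side is lower semicontinuous in $\sigma$, the right side is upper semicontinuous, and $F(y)$ is closed.

If $\sigma=\sum_jt_jy_j$ is a convex combination of pure profiles, then $\sum_jt_jf^i(y_j^i,\widehat\sigma^i)=f^i(\sigma)$ for each $i$. Hence $F$ is KKM. Theorem 2.7 gives a countable $D\subset K$ and $\sigma\in\overline{\operatorname{co}}\,D$ with

$$\sum_if^i(\sigma)\le\sum_i\inf_{y^i\in E^i}f^i(y^i,\widehat\sigma^i).$$

Fubini's theorem holds for bounded Borel functions and Radon products of probabilities [8, Section 7.4]. So no mixed reply to $\widehat\sigma^i$, including $\sigma^i$, has loss below the $i$-th infimum. Equality therefore holds term by term, and $\sigma$ is an equilibrium.

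The probabilities concentrated on the closure of the $i$-th projection of $D$ form a closed convex set. This set therefore contains $\sigma^i$. □

**Remark 5.3.** Let $f$ be a bounded skew-symmetric loss function on an arbitrary nonempty set $\Omega$. Call $\nu\in P(2^\Omega)$ *optimal* if $\int f(p,q)\,d\nu(p)\le0$ for every $q$. For the general existence theory of finitely additive equilibria, see [9].

Apply Theorem 2.7 in $X=P(2^\Omega)$, with $K$ and $F$ defined as in Section 3. It follows that some optimal $\nu$ lies in the closed convex hull of *countably many* $\{0,1\}$-valued measures.

In general, no optimal $\nu$ is the limit of a *sequence* of finite convex combinations of such measures. Indeed, for the game of Theorem 3.1, the restriction of such a limit to $\mathcal B$ belongs to the countably compact set constructed there. By Lemma 3.3, it loses at least $1/2$ against some pure strategy.

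## References

[1] M. R. Baye, G. Tian, J. Zhou: *Characterizations of the existence of equilibria in games with discontinuous and non-quasiconcave payoffs*, Review of Economic Studies 60 (1993) 935–948.

[2] I. Benedetti, A. Martellotti: *Multivalued minimax relations with applications*, Minimax Theory Appl. 1 (2016) 307–332.

[3] A. R. Bernstein: *A new kind of compactness for topological spaces*, Fund. Math. 66 (1970) 185–193.

[4] A. Blass: *Combinatorial cardinal characteristics of the continuum*, in: Handbook of Set Theory, Springer (2010) 395–489.

[5] T. Dobrowolski, W. Marciszewski: *Rays and the fixed point property in noncompact spaces*, Tsukuba J. Math. 21 (1997) 97–112.

[6] K. Fan: *A generalization of Tychonoff's fixed point theorem*, Math. Annalen 142 (1961) 305–310.

[7] K. Fan: *Some properties of convex sets related to fixed point theorems*, Math. Annalen 266 (1984) 519–537.

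[8] G. B. Folland: *Real Analysis*, 2nd ed., Wiley, New York (1999).

[9] M. A. Khan, A. P. Pedersen, M. B. Stinchcombe: *All games have equilibria*, arXiv:2607.15452 (2026).

[10] A. Kwela: *Unboring ideals*, arXiv:2103.17166 (2021).

[11] S. Park: *Evolution of the 1984 KKM theorem of Ky Fan*, Fixed Point Theory Appl. 2012, Article 146.

[12] G. Tian: *Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity*, J. Math. Anal. Appl. 170 (1992) 457–471.

[13] G. Žitković: *Convex compactness and its applications*, Math. Financ. Econ. 3 (2010) 1–12.
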